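# Risk aversion, downward jumps and optimal experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the information produced by an experiment make a more risk-averse decision maker more willing to run it? We answer this question for risk-sensitive recursive preferences, in bandits whose arms, including the known one, come from the exponential family of a Lévy process with a light lower tail. There may be any finite number of arms and states, and arms may be correlated. Greater risk aversion weakly shrinks the experimentation region in every such bandit if and only if the process has no downward jumps. With independent arms it does so whatever the jumps. We also prove an Arrow–Pratt theorem for general utility of total payoff. With one unknown arm, a log-concave exponential family of payoffs, a finite horizon and irreversible exit, being more risk averse is equivalent to stopping weakly earlier in every problem.

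*JEL classification:* D81; D83

*Keywords:* Experimentation; Risk aversion; Lévy bandits; Blackwell order

## 1. Introduction

This paper asks when the information generated by experimentation works as insurance, so that a more risk-averse decision maker (DM) is more willing to experiment.

It is natural to expect risk aversion to discourage the use of an arm of unknown quality, and Chancelier et al. (2009) give conditions under which it does. Keller, Novák and Willems (2019, henceforth KNW) exhibit an exponential bandit in which the opposite happens. Their explanation is that the unknown arm produces information, and information reduces future risk.

That explanation cannot be assessed within their model. Their DM has time-additive utility, so she is neutral towards the risk in her continuation value, which is where information acts. As we note in Section 2, their ranking of DMs is exactly the ranking of myopic DMs. We therefore let the DM be averse to risk in her lifetime payoff, and consider arms for which a one-shot choice can never display a reversal. We keep a distinctive feature of their model: the safe arm is known, but noisy. An unknown arm may then offer a hedge that the safe arm lacks.

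Our main result is a dichotomy. Let preferences be risk-sensitive, and let the arms belong to the exponential family of a Lévy process with a light lower tail. If the process has no downward jumps, a less risk-averse DM experiments at every belief at which a more risk-averse one does. This holds for any finite number of arms and states, any correlation between arms and any discount factor, although no solution to such problems is available in general. It covers Brownian payoffs and Poisson lump-sum gains. If the process has any downward jumps at all, there is a bandit with two correlated unknown arms in which only the more risk-averse of two DMs experiments. With independent arms this never happens. In this class of models, then, the mechanism proposed by KNW exists, and it requires both sudden losses and dependence between arms.

The reason is that risk aversion changes how informative an arm effectively is. A risk-averse DM overweights histories with low payoffs. When payoffs come as gains, these are histories in which few events occur and little is learned. When they come as losses, these are histories in which much is learned.

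Our second result allows general utility of total payoff, in a finite-horizon stopping problem with one unknown arm and log-concave payoffs. There, the Arrow–Pratt order coincides with the order "stops earlier in every problem". Together, the results describe settings in which risk attitudes can be ranked from observed experimentation.

## 2. A bandit model with aversion to lifetime risk

In KNW, the safe arm pays lump-sums $s$ at rate 1, and the unknown arm pays lump-sums $h$ at rate $\lambda$ or 0. A myopic DM with utility $u$ has the cut-off belief $p^m=u(s)/(\lambda u(h))$. With discount rate $r$, their optimal cut-off (their equation (2)) can be written as

$$p^*=\frac{(r/\lambda)\,p^m}{r/\lambda+1-p^m}.$$

This is increasing in $p^m$ and depends on $u$ in no other way. Their reversal is thus already present without learning, and stems from the difference between $h$ and $s$. The model below removes this source of reversals. For Poisson payoffs it corresponds to their case $h=s$, in which they find that risk aversion has no effect.

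Let $X$ be a non-deterministic Lévy process with Gaussian coefficient $\sigma^2$ and Lévy measure $\nu$. It has *downward jumps* if $\nu((-\infty,0))>0$. Write $\psi(\theta)=\log\mathbb E\,e^{\theta X_1}$. We require a light lower tail, so that every DM has finite utility.

**Assumption 1.** $\psi$ is finite on $\Theta=(-\infty,\bar\theta)$ for some $\bar\theta\in[0,\infty]$.

On $\Theta$ we then have

$$\psi''(\theta)=\sigma^2+\int x^2e^{\theta x}\,\nu(dx)>0. \tag{1}$$

The DM pulls one arm in each of infinitely many periods of length $\Delta$. Let $F$ be the law of $X_\Delta$. An arm of *type* $\theta\in\Theta$ yields independent payoffs with law

$$F_\theta(dy)=e^{\theta y-\Delta\psi(\theta)}F(dy).$$

This is the law of an increment of the Lévy process with Gaussian coefficient $\sigma^2$, Lévy measure $e^{\theta x}\nu(dx)$ and mean $\psi'(\theta)$ per unit of time (Sato, 1999, Section 33). For Brownian motion, the type indexes the drift, as in Bolton and Harris (1999). For Poisson gains or losses, it indexes the arrival rate, as in Keller and Rady (2010, 2015).

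A *bandit generated by $X$* consists of a period length $\Delta>0$, a finite set of states $\Omega$, a safe arm of known type $\theta_0$, and unknown arms $i=1,\dots,K$ of types $\theta_i(\omega)$. The state $\omega$ is fixed and unobserved. A belief $p$ is any distribution on $\Omega$, and $p^{i,y}$ is the posterior after arm $i$ pays $y$.

The DM has a discount factor $\beta\in(0,1)$ and a coefficient of risk aversion $a\ge0$. Her certainty equivalent of a random amount $Z$ is

$$C_a(Z)=-\tfrac1a\log\mathbb E\,e^{-aZ},\qquad C_0(Z)=\mathbb EZ.$$

She applies it to the sum of her current payoff and her discounted continuation value:

$$V(p)=\max_{0\le i\le K}C_a\big(Y_i+\beta V(p^{i,Y_i})\big),$$

where $Y_i$ has the predictive law of arm $i$ at $p$. These are the risk-sensitive preferences of Hansen and Sargent (1995); see Bommier et al. (2017) for a foundation. Raising $a$ increases risk aversion and leaves the ranking of sure payoff streams unchanged. With $a=0$ and payoffs measured in utils, we obtain the criterion of KNW in discrete time.

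Playing safe forever is worth $C_a(Y_0)/(1-\beta)$. Let $v_a$ be the surplus of $V$ over this amount. Since the safe arm leaves the belief unchanged, $v_a$ solves

$$v=T^av:=\max\{0,T_1^av,\dots,T_K^av\},\qquad T_i^av(p):=C_a\big(Y_i+\beta v(p^{i,Y_i})\big)-C_a(Y_0). \tag{2}$$

The operator $T^a$ is a monotone $\beta$-contraction in the supremum norm, and it preserves continuity. So $v_a$ is its unique bounded fixed point, is continuous, and is the limit of its iterates.

The DM *experiments* at $p$ if $v_a(p)>0$, in which case every optimal choice is an unknown arm. Otherwise it is optimal to play safe forever. She *strictly prefers the safe arm* if $T_i^av_a(p)<0$ for all $i\geq1$.

## 3. The informational effect of risk aversion

Consider two DMs with the same discount factor and with coefficients $0\le a_1<a_2$, so that DM$_2$ is the more risk averse. Our main result follows.

**Proposition 1.** *Let $X$ satisfy Assumption 1, and fix $\beta\in(0,1)$.*

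*(a) Suppose that $X$ has no downward jumps. Then, for all $a_1<a_2$ and in every bandit generated by $X$, DM$_1$ experiments at every belief at which DM$_2$ does.*

*(b) Suppose that $X$ has downward jumps. Then there are $a_1<a_2$, a bandit generated by $X$ with two states and two unknown arms, and a belief at which DM$_2$ experiments while DM$_1$ strictly prefers the safe arm. In a one-shot choice at this belief, both strictly prefer the safe arm. If the downward jumps are bounded in size, such a bandit exists for every pair $a_1<a_2$.*

*(c) Whatever the jumps of $X$, the conclusion of (a) holds at every belief under which the types of the unknown arms are independent. In particular, it holds when there is a single unknown arm.*

By (a) and (b), risk aversion discourages experimentation in all bandits generated by $X$ if and only if $X$ has no downward jumps. The proofs are in Appendices A–D. In case (a), and with a single unknown arm, they give the stronger inequality

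$$\frac{v_{a_2}(p)}{\iota_{a_2}}\le\frac{v_{a_1}(p)}{\iota_{a_1}}\quad\text{for all }p,\qquad\text{where }\ \iota_a=\int_0^1\psi''(\theta_0-as)\,ds>0. \tag{3}$$

To see what drives the result, take $a>0$ and define

$$d_a(\theta)=\Delta\big[\psi(\theta)-\psi(\theta-a)-\psi(\theta_0)+\psi(\theta_0-a)\big].$$

This is $a$ times the one-period advantage of type $\theta$ over the safe arm, measured in certainty equivalents. Multiplying $F_\theta(dy)$ by $e^{-ay}$ gives a multiple of $F_{\theta-a}(dy)$, so

$$e^{-aT_i^av(p)}=\sum_\omega p_\omega\,e^{-d_a(\theta_i(\omega))}\int e^{-a\beta v(p^{i,y})}\,F_{\theta_i(\omega)-a}(dy). \tag{4}$$

Risk aversion therefore acts in two ways.

1. It changes how good and bad outcomes are weighed against each other. This works against the unknown arms.
2. It makes the DM treat the signal from an arm of type $\theta$ as if it came from type $\theta-a$.

For Brownian payoffs, the second effect shifts every drift by the same amount, which leaves the signal equally informative. For Poisson gains of size $h$, it multiplies every arrival rate by $e^{-ah}$. This amounts to deleting arrivals at random, which is a garbling in the sense of Blackwell (1953). For Poisson losses of size $h$, it multiplies every arrival rate by $e^{ah}$, so the more risk-averse DM acts as if she learned faster. Part (b) shows that this can outweigh the first effect.

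The example behind (b) has a simple reading. A firm has an established production method and two new ones, exactly one of which is flawed. If it tries the first new method and suffers a breakdown, it becomes more confident in the second. The loss arrives together with a rise in the continuation value. A breakdown under the established method brings no such compensation, so the experiment provides insurance. With a single unknown arm, in contrast, a low payoff is always bad news, and learning amplifies risk. This explains part (c).

The last observation suggests that, with one unknown arm, constant risk aversion should not be needed. Consider the following *stopping problem*. There are $n$ periods and no discounting. Safe payoffs have a non-degenerate log-concave density $g$ on $\mathbb R$ or on a lattice $h\mathbb Z$. Normal, Bernoulli and Poisson payoffs qualify, whether they are gains or losses. The unknown arm has a density proportional to $e^{\theta y}g(y)$, where $\theta$ has a finitely supported prior.

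The DM starts with wealth $x_0$ and chooses when to switch permanently to the safe arm, switching when indifferent. She maximizes the expected utility $U$ of final wealth, where $U$ is continuously differentiable on $\mathbb R$ and $U'>0$. To keep expectations finite, we assume for some $c>0$ that $U'(x)=O(e^{c|x|})$ and that $\mathbb E\,e^{2c|Y|}<\infty$ under each payoff law.

**Proposition 2.** *In every stopping problem, the optimal rule is to continue as long as the accumulated payoff lies above a time-dependent cut-off. Moreover, for utility functions $U_1$ and $U_2$, the following are equivalent:*

*(i) $U_2$ is more risk averse than $U_1$ in the sense of Pratt (1964), that is, $U_2'/U_1'$ is non-increasing;*

*(ii) in every stopping problem and along every sequence of payoffs, DM$_2$ switches to the safe arm no later than DM$_1$.*

The proof is in Appendix E. It requires neither concavity of utility nor monotonicity of risk aversion in wealth.

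## 4. Discussion

When the safe arm pays a sure amount, monotonicity in risk aversion is immediate: the value of playing safe is fixed, and the certainty equivalent of every other plan falls. In this spirit, Pourbabaee (2021) solves a two-state Brownian bandit with a riskless alternative and multiplier preferences, and finds a cut-off that rises with ambiguity aversion. With a noisy safe arm, both values fall. Arrow–Pratt comparisons between two risky options can fail even in static problems (Ross, 1981), and Proposition 1(b) shows that learning alone can make them fail.

Chancelier et al. (2009) and KNW compare DMs with time-additive utility. Denardo et al. (2007) and Chen and Urgun (2026) study index rules under risk-sensitive and recursive preferences. Cohen and Solan (2013) solve risk-neutral two-state Lévy bandits. Our comparison needs neither an index nor a closed-form solution, which is why it can cover correlated arms.

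Some of our tools are borrowed. The change of measure in (4) and the use of unnormalized beliefs are standard in risk-sensitive control (James et al., 1994). The idea that parameter learning amplifies risk is central to Collin-Dufresne et al. (2016). Our example combines the negatively correlated arms of Klein and Rady (2011) with the breakdowns of Keller and Rady (2015). Appendix E carries the log-supermodularity methods of Jewitt (1987) and Athey (2002) over to a learning problem. Cut-off rules under risk neutrality are classical (Berry and Fristedt, 1985).

The argument for Proposition 1(a) also applies to the payoffs of KNW when $h\ge s$ and $a_1>0$. Allow any finite number of correlated unknown arms with rates $\lambda_i(\omega)\ge0$, and put $u_j(x)=1-e^{-a_jx}$. The analogue of $d_{a_j}$ is $\Delta[\lambda u_j(h)-u_j(s)]$. By their Lemma 1, $u_2/u_1$ is decreasing, so condition (S) of Lemma 2 below holds with $\kappa=u_2(s)/u_1(s)>1$. Condition (G) holds by deleting arrivals at random. So no reversal arises with these payoffs unless $h<s$, even when the DM dislikes the risk in her continuation value.

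KNW warn against inferring risk attitudes from experimentation, and our results indicate where the warning applies. Take two DMs in our model with the same belief and discount factor, of whom only one experiments. That DM is the less risk averse if the arms are independent or payoffs cannot jump down. If losses are sudden and the arms are related, as with equipment failures or adverse drug reactions, she may be the more risk averse.

Two limits should be noted. With several unknown arms, Proposition 1 ranks the sets of beliefs at which the DMs experiment. It does not rank total experimentation times, since the DMs may choose different arms. We also leave open whether part (a) extends to the general utility functions of Proposition 2.

## Appendix A. The static comparison

For $a>0$, let $k_a(\theta)=\int_0^a\psi''(\theta-s)\,ds$. Then $k_a(\theta_0)=a\iota_a$ and $d_a(\theta)=\Delta\int_{\theta_0}^\theta k_a(t)\,dt$.

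**Lemma 1.** *Let $0<a_1<a_2$ and $\kappa=k_{a_2}(\theta_0)/k_{a_1}(\theta_0)$. Then $\kappa>1$, and $d_{a_2}(\theta)\le\kappa\,d_{a_1}(\theta)$ for all $\theta\in\Theta$.*

**Proof.** Since $\psi''>0$, we have $\kappa>1$. By (1), $\psi''$ is the Laplace transform of a positive measure, so it is log-convex. Hence $\psi''(t-s)/\psi''(t-a_1)$ is non-increasing in $t$ if $s>a_1$, and non-decreasing in $t$ if $s<a_1$. Dividing numerator and denominator by $\psi''(t-a_1)$ shows that

$$\frac{k_{a_2}(t)}{k_{a_1}(t)}=1+\frac{\int_{a_1}^{a_2}\psi''(t-s)\,ds}{\int_0^{a_1}\psi''(t-s)\,ds}$$

is non-increasing in $t$. So $k_{a_2}-\kappa k_{a_1}$ is non-negative below $\theta_0$ and non-positive above it. Its integral from $\theta_0$ to $\theta$ is non-positive in either case. □

It suffices to prove (3) for $a_1>0$, where it reads $a_2v_{a_2}\le\kappa a_1v_{a_1}$. Indeed, the variables $Y_i+\beta v_0(p^{i,Y_i})$ have exponential moments near zero that are bounded uniformly in $p$. So, as $a\downarrow0$,

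$$\|v_a-v_0\|\le\frac{\|T^av_0-T^0v_0\|}{1-\beta}\to0,$$

and also $\iota_a\to\iota_0$. The case $a_1=0$ follows by taking this limit.

## Appendix B. No downward jumps

The next lemma does not use the exponential family. Fix $0<a_1<a_2$. Let the safe arm have any law $F_0$, and let arm $i$ have any law $F_{i\omega}$ in state $\omega$, all with finite $\mathbb E\,e^{-a_jY}$ for $j=1,2$. Define

$$d^j_{i\omega}=a_j\big[C_{a_j}(F_{i\omega})-C_{a_j}(F_0)\big],$$

and let $F^j_{i\omega}$ be the probability law proportional to $e^{-a_jy}F_{i\omega}(dy)$.

**Lemma 2.** *Suppose that:*

*(S) for some $\kappa>1$, we have $d^2_{i\omega}\le\kappa\,d^1_{i\omega}$ for all $i$ and $\omega$;*

*(G) for each $i$, some Markov kernel that does not depend on $\omega$ maps $F^1_{i\omega}$ to $F^2_{i\omega}$ for all $\omega$.*

*Then $a_2v_{a_2}\le\kappa a_1v_{a_1}$.*

**Proof.** Put $\gamma=1/\kappa$. Operations on vectors in $\mathbb R_+^\Omega$ are coordinatewise, and $|\mu|=\sum_\omega\mu_\omega$. Let $f_i^j(y)$ be the vector of densities of the laws $F^j_{i\omega}$ with respect to a common dominating measure. All integrals below are over $y$ with respect to that measure.

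Let $v^j$ be the $n$-th iterate of $T^{a_j}$ starting from zero. Define

$$A_j(\mu)=|\mu|\,e^{-a_jv^j(\mu/|\mu|)},\qquad B_j(\mu)=|\mu|^{1-\beta}A_j(\mu)^\beta,$$

with both equal to zero at $\mu=0$. The vector $p\,e^{-d_i^j}f_i^j(y)$ is a scalar multiple of the posterior $p^{i,y}$. So, as in (4), the next iterate corresponds to

$$A_j^+(\mu)=\min\Big\{|\mu|,\ \min_i\int B_j\big(\mu\,e^{-d_i^j}f_i^j\big)\Big\}. \tag{5}$$

Initially $A_j(\mu)=|\mu|$. A weighted geometric mean of non-negative concave functions is concave. By (5) and induction, $A_j$ and $B_j$ are therefore concave, non-negative and homogeneous of degree one. Such functions are superadditive, and hence non-decreasing.

We prove by induction an inequality that compares the two DMs at *different* beliefs:

$$A_1(\mu^{1-\gamma}\xi^\gamma)\le|\mu|^{1-\gamma}A_2(\xi)^\gamma\qquad\text{for all }\mu,\xi\in\mathbb R^\Omega_+. \tag{6}$$

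For $n=0$, this is Hölder's inequality $|\mu^{1-\gamma}\xi^\gamma|\le|\mu|^{1-\gamma}|\xi|^\gamma$. Suppose that (6) holds at step $n$. Raise it to the power $\beta$, and multiply it by Hölder's inequality raised to the power $1-\beta$. This shows that (6) also holds with $B_j$ in place of $A_j$.

Fix an arm, drop its index, and write $m=\mu^{1-\gamma}\xi^\gamma$. Then

$$\begin{aligned}
\int B_1\big(m\,e^{-d^1}f^1\big)&\le\int B_1\big(m\,e^{-d^1}f^2\big)\\
&\le\int B_1\Big((\mu f^2)^{1-\gamma}\,(\xi e^{-d^2}f^2)^\gamma\Big)\\
&\le\int|\mu f^2|^{1-\gamma}\,B_2\big(\xi e^{-d^2}f^2\big)^\gamma\\
&\le|\mu|^{1-\gamma}\Big(\int B_2\big(\xi e^{-d^2}f^2\big)\Big)^\gamma.
\end{aligned}$$

For the first line, normalize $me^{-d^1}$ to a prior; the case $m=0$ is trivial. Up to the normalizing constant, each side is the expectation of $B_1$ at the posterior, under the experiments $F^1$ and $F^2$ respectively. By (G), the second posterior is a conditional expectation of the first, so Jensen's inequality applies. The second line uses $e^{-d^1}\le e^{-\gamma d^2}$, which is (S), and the monotonicity of $B_1$. The third is (6) for the functions $B_j$. The last is Hölder's inequality, with $\int|\mu f^2|=|\mu|$.

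Thus each term of the minimum in (5) satisfies (6), and so does the minimum. This completes the induction. Setting $\mu=\xi=p$ in (6) gives $a_1v^1(p)\ge\gamma a_2v^2(p)$. Now let $n\to\infty$. □

**Lemma 3.** *If $X$ has no downward jumps, then for each $\delta>0$ a single Markov kernel maps $F_\theta$ to $F_{\theta-\delta}$ for all $\theta\in\Theta$.*

**Proof.** The law of the type-$\theta$ path on $[0,\Delta]$ has density $e^{\theta X_\Delta-\Delta\psi(\theta)}$ with respect to that of $X$. So the conditional law of the path given its endpoint does not depend on $\theta$.

Given $y$, draw a path from this conditional law. Independently delete each jump of size $x>0$ with probability $1-e^{-\delta x}$. Subtract a drift $\delta\sigma^2$, and report the new endpoint. This procedure does not use $\theta$.

Under type $\theta$, the deleted jumps are summable, because $\int x(1-e^{-\delta x})e^{\theta x}\nu(dx)\le\delta\psi''(\theta)$. The new path is a Lévy process with Gaussian coefficient $\sigma^2$ and Lévy measure $e^{(\theta-\delta)x}\nu(dx)$. By (1), its mean per unit of time is

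$$\psi'(\theta)-\delta\sigma^2-\int x(1-e^{-\delta x})e^{\theta x}\nu(dx)=\psi'(\theta)-\int_0^\delta\psi''(\theta-s)\,ds=\psi'(\theta-\delta).$$

These three characteristics identify it as the process of type $\theta-\delta$. □

**Proof of Proposition 1(a).** For $a_1>0$, we have $F^j_{i\omega}=F_{\theta_i(\omega)-a_j}$ and $d^j_{i\omega}=d_{a_j}(\theta_i(\omega))$. Lemma 1 gives (S), and Lemma 3 with $\delta=a_2-a_1$ gives (G). Lemma 2 then yields (3), which extends to $a_1=0$ by Appendix A. Hence $v_{a_2}(p)>0$ implies $v_{a_1}(p)>0$. □

## Appendix C. Downward jumps

We first construct a reversal for Poisson losses. We then show that the exponential family of any process with downward jumps approximates this example.

Let each period's payoff be $-N$, where $N$ is Poisson. Its mean is $\varepsilon$ on the safe arm and $\varepsilon\lambda_i(\omega)$ on arm $i$. The states are $\omega=\pm1$, and $p_0$ is the uniform belief. With $\eta=\beta/4$ and a constant $b>0$, set

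$$\lambda_1(\omega)=1+b\varepsilon+\eta\omega,\qquad\lambda_2(\omega)=1+\frac\eta4-\frac\omega2.$$

For a coefficient of risk aversion $\alpha\geq0$, define

$$b^*(\alpha)=\eta^2\Big[\frac{e^\alpha+\beta}{1-\beta}-\frac{e^\alpha-1}2\Big].$$

This is positive and strictly increasing in $\alpha$.

**Lemma 4.** *Fix $\alpha\ge0$ and $b>0$, and let $\varepsilon$ be sufficiently small. At $p_0$, a DM with coefficient $\alpha$ experiments if $b<b^*(\alpha)$, and strictly prefers the safe arm if $b>b^*(\alpha)$. In both cases she strictly prefers the safe arm in a one-shot choice.*

**Proof.** Put $z=e^\alpha$ and $\rho=z-1$. Rescale values by the factor $\alpha/\rho$, read as 1 when $\alpha=0$. Write $w$ for the rescaled surplus and $R_i$ for the rescaled operator $T_i^\alpha$. Let $m_i(p)=\mathbb E_p\lambda_i$, and let $p^{(k)}$ be the posterior after $k$ losses in one period on arm $i$. Direct substitution gives, for any bounded $\phi$,

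$$R_i\phi(p)=C_\rho\big(\varepsilon(1-\lambda_i)\big)+C_\rho\big(\beta\phi(p^{(k)})\big).$$

In the first term, $\omega$ has law $p$. In the second, $k$ has the law

$$Q(k)\propto\mathbb E_p\big[e^{-\varepsilon\lambda_i}(\varepsilon z\lambda_i)^k/k!\big].$$

We have $Q(1)=\varepsilon zm_i+O(\varepsilon^2)$ and $Q(k\ge2)=O(\varepsilon^2)$. Suppose that $\|\phi\|=O(\varepsilon)$. Then $\phi(p^{(k)})-\phi(p^{(0)})$ has second moment $O(\varepsilon^3)$ under $Q$. So, uniformly in $p$,

$$R_i\phi(p)=\varepsilon(1-m_i)-\frac{\rho\varepsilon^2}2\operatorname{Var}_p\lambda_i+\beta\phi(p^{(0)})+\beta\varepsilon zm_i\big[\phi(p^{(1)})-\phi(p^{(0)})\big]+O(\varepsilon^3). \tag{7}$$

Taking $\phi=0$ and $p=p_0$ proves the claim about a one-shot choice.

*First-order approximation.* Let

$$\bar w=\frac{\varepsilon}{1-\beta}\max\{0,\,1-m_1,\,1-m_2\}.$$

Since $p^{(0)}-p=O(\varepsilon)$, (7) gives $R_i\bar w=\varepsilon(1-m_i)+\beta\bar w+O(\varepsilon^2)$. Hence $\max\{0,R_1\bar w,R_2\bar w\}=\bar w+O(\varepsilon^2)$. By the contraction property,

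$$\|w-\bar w\|=O(\varepsilon^2). \tag{8}$$

In particular, (7) applies to $w$.

*Second-order approximation.* Let $p_n$ be the belief reached from $p_0$ after $n$ loss-free pulls of arm 1. Under $p_n$, the mean of $\omega$ is $-\tanh(n\eta\varepsilon)$, so

$$1-m_1(p_n)=\eta\tanh(n\eta\varepsilon)-b\varepsilon,\qquad m_2(p_n)\ge1+\eta/4.$$

Put $y_n=w(p_n)/\varepsilon^2$. By (8), $0\le y_n\le M(1+n)$ for a constant $M$ that is independent of $n$ and of small $\varepsilon$.

Fix $n$. By (7) and (8), $R_2w(p_n)\le-\varepsilon\eta/4+O(\varepsilon^2)$, which is negative for small $\varepsilon$. After one loss on arm 1 at $p_n$, the mean of $\omega$ is $\eta+O(\varepsilon)$. At that posterior, $m_1=1+\eta^2+O(\varepsilon)$ and $m_2=1-\eta/4+O(\varepsilon)$, so (8) gives

$$w(p_n^{(1)})=\frac{\varepsilon\eta}{4(1-\beta)}+O(\varepsilon^2).$$

Substituting into (7) and using $\beta/4=\eta$, we obtain

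$$\frac{R_1w(p_n)}{\varepsilon^2}=c+n\eta^2+\beta y_{n+1}+O(\varepsilon),\qquad c:=\eta^2\Big[\frac z{1-\beta}-\frac\rho2\Big]-b.$$

Any sequence $\varepsilon\to0$ has a subsequence along which every $y_n$ converges. The limits grow at most linearly in $n$ and satisfy $y_n=\max\{0,c+n\eta^2+\beta y_{n+1}\}$. Iterating this equation determines them uniquely:

$$y_n=\sup_{l\ge0}\sum_{k<l}\beta^k\big(c+(n+k)\eta^2\big).$$

Consequently,

$$\lim_{\varepsilon\to0}\frac{R_1w(p_0)}{\varepsilon^2}=\sup_{l\ge1}\sum_{k<l}\beta^k(c+k\eta^2)=\max\Big\{c,\ \frac{b^*(\alpha)-b}{1-\beta}\Big\}.$$

The last equality holds because the summands change sign at most once, from negative to positive. Since $c<b^*(\alpha)-b$, the limit has the sign of $b^*(\alpha)-b$. Together with $R_2w(p_0)<0$, this proves the lemma. □

Now let $J(t)=\psi''(-t)$ and $q(t)=J'(t)/J(t)$. If $X$ has downward jumps, then by (1) the function $q$ is non-decreasing, and as $t\to\infty$ it tends to $\ell=-\inf\operatorname{supp}\nu\in(0,\infty]$.

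**Lemma 5.** *If $X$ has downward jumps, there are $t_n\to\infty$ such that, with $q_n=q(t_n)$, we have $J(t_n+s/q_n)/J(t_n)\to e^s$ locally uniformly in $s\in\mathbb R$.*

**Proof.** It suffices that $q(t_n+s/q_n)/q_n\to1$ locally uniformly. If $\ell<\infty$, any sequence $t_n\to\infty$ will do.

Suppose that $\ell=\infty$. Eventually $\log J$ increases strictly to infinity. Let $\tau$ be its inverse, and put $\hat q=q\circ\tau$. Then $\tau'=1/\hat q$ and $\tau(r)\to\infty$. For each $n$, there are arbitrarily large $r$ such that

$$\hat q(r+n)\le(1+1/n)\,\hat q(r-n).$$

Otherwise $\hat q$ would grow exponentially, and $\tau$ would be bounded. Choose such points $r_n$ with $r_n-n\to\infty$, and set $t_n=\tau(r_n)$. On $[\tau(r_n-n),\tau(r_n+n)]$, the ratio $q/q_n$ lies between $(1+1/n)^{-1}$ and $1+1/n$. This interval extends at least $n/(2q_n)$ on each side of $t_n$, which proves the claim. □

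**Proof of Proposition 1(b).** If $\ell<\infty$, take any $0\le a_1<a_2$ and put $\alpha_j=a_j\ell$. If $\ell=\infty$, put $\alpha_1=0$ and $\alpha_2=1$, and use $a_1=0$ and $a_2=1/q_n$ in the $n$-th bandit below. In both cases $a_jq_n\to\alpha_j$. Choose $b$ strictly between $b^*(\alpha_1)$ and $b^*(\alpha_2)$. Fix $\varepsilon$ so that Lemma 4 applies to both coefficients.

The $n$-th bandit generated by $X$ is defined, for large $n$, by

$$\Delta=\frac\varepsilon{q_n^2J(t_n)},\qquad\theta_0=-t_n,\qquad\theta_i(\omega)=-t_n-\frac{\log\lambda_i(\omega)}{q_n}.$$

Measure payoffs by $Z_n=(Y-\Delta\psi'(-t_n))/q_n-\varepsilon$. This change of units leaves behavior unchanged if the coefficient $a_j$ is replaced by $a_jq_n$.

Let $\varphi_n$ be the cumulant generating function of $Z_n$ on the safe arm. Then $\varphi_n(0)=0$ and $\varphi_n'(0)=-\varepsilon$. By Lemma 5,

$$\varphi_n''(s)=\varepsilon\,\frac{J(t_n-s/q_n)}{J(t_n)}\to\varepsilon e^{-s}$$

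locally uniformly. So $\varphi_n(s)\to\varepsilon(e^{-s}-1)$ for every real $s$. On the safe arm, $Z_n$ therefore converges in law to $-N$, with $N$ Poisson of mean $\varepsilon$, and each of its exponential moments converges.

Relative to the safe arm, arm $i$ has density $\exp\{sZ_n-\varphi_n(s)\}$ in state $\omega$, where $s=-\log\lambda_i(\omega)$. Realize the convergence of $Z_n$ almost surely. These densities then converge to $\lambda_i(\omega)^Ne^{-\varepsilon(\lambda_i(\omega)-1)}$, which are the densities of the Poisson example.

Fix one of the DMs. Let $T_i$ and $v$ be her operators and surplus in the example, and $T_{i,n}$ and $v_n$ those in the rescaled $n$-th bandit. Recall that $v$ is continuous. Along any sequence of beliefs converging to $p$, the integrands defining $T_{i,n}v$ converge almost surely and are uniformly integrable, so the values converge to $T_iv(p)$. By compactness, $T_{i,n}v\to T_iv$ uniformly. The contraction property gives $\|v_n-v\|\to0$, and hence

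$$T_{i,n}v_n(p_0)\to T_iv(p_0).$$

The one-shot values converge in the same way. All the strict inequalities of Lemma 4 therefore hold in the $n$-th bandit for large $n$. □

## Appendix D. Independent arms

**Proof of Proposition 1(c).** First suppose that there is one unknown arm, and identify states with its types.

The surplus $v_a$ is non-decreasing in the likelihood ratio order on beliefs. To see this, suppose that $v$ has this property and that $p'$ dominates $p$. Then $y+\beta v(p^{1,y})$ is non-decreasing in $y$, and it is at most $y+\beta v(p'^{\,1,y})$. Moreover, the payoff is stochastically larger under $p'$. So $T^a$ preserves the property, and its fixed point has it.

Let $a_1>0$, take $\kappa$ from Lemma 1, and put $\gamma=1/\kappa$ and $\tilde v=\gamma a_2v_{a_2}/a_1$. For fixed $p$, the function $\chi(y)=e^{-a_2\beta v_{a_2}(p^{1,y})}$ is non-increasing. Also, $F_{\theta-a_1}$ is stochastically larger than $F_{\theta-a_2}$. By (4), Lemma 1 and Jensen's inequality,

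$$\begin{aligned}
e^{-a_1T_1^{a_1}\tilde v(p)}&=\sum_\theta p_\theta\,e^{-d_{a_1}(\theta)}\int\chi^\gamma\,dF_{\theta-a_1}\\
&\le\sum_\theta p_\theta\int\big(e^{-d_{a_2}(\theta)}\chi\big)^\gamma\,dF_{\theta-a_2}\\
&\le e^{-\gamma a_2T_1^{a_2}v_{a_2}(p)}.
\end{aligned}$$

Thus $T^{a_1}\tilde v\ge\tilde v$, and iteration gives $v_{a_1}\ge\tilde v$. This is (3), which extends to $a_1=0$ by Appendix A.

Now take $K$ arms with independent types. Updating preserves independence. Fix $a$, and let $v^i\geq0$ be the surplus when $i$ is the only unknown arm available. It depends only on the marginal belief about that arm. Put $S=\sum_iv^i$. Pulling arm $i$ leaves the other marginals unchanged, so

$$T_i^aS=T_i^av^i+\beta\sum_{l\ne i}v^l\le S.$$

Hence $T^aS\le S$, and clearly $T^av^i\ge v^i$. Iteration gives $\max_iv^i\le v_a\le\sum_iv^i$ at all beliefs with independent types. A DM therefore experiments if and only if she would do so with some single arm, and the one-arm result applies. □

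## Appendix E. General utility

A non-negative function on a product of totally ordered sets is *log-supermodular* if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$ for all $x,x'$. We use the following facts (Karlin and Rinott, 1980).

* Log-supermodularity is preserved by products and by integrating out coordinates. Indicators of sublattices are log-supermodular. So is $(x,z)\mapsto g(z-x)$ when $g$ is log-concave.
* Let $f(s,z)$ be jointly log-supermodular, with $0<\int f(s,z)\,dz<\infty$. Under the density proportional to $f(s,\cdot)$, the mean of any integrable non-decreasing function of $z$ is non-decreasing in $s$. Here $s$ and $z$ may be vectors.

On the lattice $h\mathbb Z$, read integrals as sums and derivatives as forward differences.

**Proof of Proposition 2.** Assume (i). Order the index $j\in\{1,2\}$ so that DM$_1$ is the higher element. Then $U_j'(x)$ is log-supermodular in $(j,x)$.

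Expectations below refer to independent draws $Y,Y_1,Y_2,\dots$ from $g$. Let $\pi$ be the prior, and define

$$L_t(x)=\sum_\theta\pi_\theta\frac{e^{\theta x}}{(\mathbb E\,e^{\theta Y})^t},\qquad H_t(j,x)=\mathbb E\,U_j(x_0+x+Y_1+\dots+Y_{n-t}).$$

Here $L_t(x)$ is the likelihood ratio, relative to the safe arm, of $t$ pulls with total payoff $x$. It is convex in $x$. The quantity $H_t(j,x)$ is the value of switching at that point. Both $L_t$ and $H_t$ are the expectations of their successors evaluated at $x+Y$.

Let $D_t(j,x)$ be $L_t(x)$ times the excess of the optimal value over $H_t(j,x)$. The predictive density of the next payoff is $g(y)L_{t+1}(x+y)/L_t(x)$. So $D_n=0$, and

$$D_t(j,x)=\Big[\operatorname{Cov}\big(L_{t+1}(x+Y),H_{t+1}(j,x+Y)\big)+\mathbb E\,D_{t+1}(j,x+Y)\Big]^+. \tag{9}$$

We normalize this recursion by

$$N_t(j,x)=\operatorname{Cov}\big(Y,H_{t+1}(j,x+Y)\big)>0.$$

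For $t\le n-2$, Fubini's theorem gives $N_t(j,x)=\mathbb E\,N_{t+1}(j,x+Y)$. Hence

$$P_t(j,x,x')=\frac{g(x'-x)\,N_{t+1}(j,x')}{N_t(j,x)}$$

is a probability density in $x'$. Let $I_t$ be the expression inside the brackets in (9) divided by $N_t$, and let $r_t$ be the covariance in (9) divided by $N_t$. Then DM$_j$ continues if and only if $I_t(j,x)>0$, and

$$I_{n-1}=r_{n-1},\qquad I_t(j,x)=r_t(j,x)+\int I_{t+1}(j,x')^+\,P_t(j,x,x')\,dx'. \tag{10}$$

We show that $I_t$ is non-decreasing in $(j,x)$. First, $H_t'(j,x)=\int H_{t+1}'(j,x')\,g(x'-x)\,dx'$ is log-supermodular by backward induction. Next, define

$$W_t(j,x,z,z')=g(z-x)\,g(z'-x)\,(z'-z)^+\int\mathbf 1_{\{z\le\zeta<z'\}}\,H_{t+1}'(j,\zeta)\,d\zeta.$$

The set $\{z\le\zeta<z'\}$ is a sublattice, and $(z'-z)^+$ is proportional to the integral of its indicator over $\zeta$. So $W_t$ is log-supermodular. Writing each covariance as an integral over ordered pairs of independent draws, we get

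$$N_t=\iint W_t\,dz\,dz',\qquad r_t=\frac1{N_t}\iint\frac{L_{t+1}(z')-L_{t+1}(z)}{z'-z}\,W_t\,dz\,dz'.$$

Thus $N_t$ is log-supermodular. Because $L_{t+1}$ is convex, its chord slope is non-decreasing in $(z,z')$. By the second fact, $r_t$ is non-decreasing in $(j,x)$.

The numerator of $P_t$ is also log-supermodular, so $P_t(j,x,\cdot)$ is stochastically non-decreasing in $(j,x)$. Backward induction in (10) now shows that $I_t$ is non-decreasing in $(j,x)$. Monotonicity in $x$ gives the cut-off rule, for any utility function, since we may take $U_1=U_2$. Monotonicity in $j$ gives (ii).

Conversely, suppose that (i) fails. Define

$$\varrho_j=\frac{U_j(x_0+2h)-U_j(x_0+h)}{U_j(x_0+h)-U_j(x_0)}.$$

Then $\varrho_2>\varrho_1$ for some $x_0$ and some $h>0$. Otherwise, the ratio of the increments of $U_2$ to those of $U_1$ would be non-increasing along every equally spaced grid, and refining the grid would give (i).

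Take two periods and payoffs in $\{0,h\}$. The safe arm pays with probability $1/2$. The unknown arm pays with probability $\vartheta=m\pm1/8$, with both values equally likely and $m<1/2$. Put

$$e(m)=\mathbb E\big[\vartheta(\vartheta-\tfrac12)\big]=\tfrac1{64}-m(\tfrac12-m),$$

and take $m$ close enough to $1/2$ that $e(m)>0$. After a first pull, it is then optimal to continue following a success and to switch following a failure. The gain from starting with the unknown arm is a positive multiple of

$$(m-\tfrac12)\,\frac{1+\varrho_j}2+e(m)\,\varrho_j.$$

So DM$_j$ starts with it if and only if

$$\frac{\varrho_j}{1+\varrho_j}>\frac{1/2-m}{2e(m)}.$$

As $m$ falls from $1/2$ to the first zero of $e$, the right-hand side moves continuously from 0 to infinity. We can therefore choose $m$ so that DM$_2$ starts with the unknown arm while DM$_1$ switches at once. Hence (ii) fails. □
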